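# Bounded Inputs are Expensive Teachers: Tight Dataset Distillation Bounds for Two-layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many synthetic examples are needed for a two-layer ReLU network, trained to global optimality with weight decay, to reproduce a given network with $k$ neurons in dimension $d$. When the synthetic inputs must lie in the unit ball, the worst-case number is $k\min(k,d)$ up to a factor $O(\log^2k)$, and it is $\Theta(kd)$ for $k\ge 6d^2$. The first estimate also holds on the cube $[0,1]^d$, for $k$ up to exponential in $d$. Our lower bounds come from an analysis of dual certificates and apply to every loss and every choice of labels. Moreover, we show that the dependence on $d$ is caused by the input constraint alone: without it, the answer is $2k+1$ or $2k+2$ in every dimension.

## 1 Introduction

In this paper, we study the smallest training set whose optimal two-layer ReLU network is a prescribed function. We prove that confining the examples to a bounded domain, as is required of valid images, can multiply its size by a factor of order $d$. The main step shows that two neurons can imitate many target neurons at once, on one cluster of inputs from each. We further determine the unconstrained size to within one example.

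### 1.1 Related work and overview

The teaching dimension (Goldman & Kearns, 1995; Zhu et al., 2018) is the number of examples needed to force a learner to output a target. Liu & Zhu (2016) extended it to regularized risk minimization and computed it for linear learners. Their teacher may use any input in $\mathbb R^d$, and their answers do not depend on $d$. For instance, ridge regression with a bias needs two examples. Kumar et al. (2021) treated kernel perceptrons.

Dataset distillation (Wang et al., 2018) poses the same question for a target that was trained on a large dataset. Size guarantees are known for linear and kernel models (Izzo & Zou, 2023; Maalouf et al., 2023; Chen et al., 2024). Closest to our setting, Kinoshita et al. (2026) analyze gradient-based distillation for two-layer ReLU networks on multi-index tasks. They preserve the generalization error of a specific training procedure. To our knowledge, no published work determines the number of examples needed to reproduce a ReLU network exactly when both layers are optimized.

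We consider networks
$$g(x)=c+\sum_{j=1}^m\alpha_j(w_j^Tx+b_j)_+ ,\qquad (t)_+=\max(t,0).$$
Given examples $(x_i,y_i)_{i=1}^n$ and a fixed $\beta>0$, the learner solves
$$\min\ \frac12\sum_{i=1}^n\big(g(x_i)-y_i\big)^2+\frac\beta2\sum_{j=1}^m\big(\|w_j\|^2+\alpha_j^2\big)\tag{1}$$
over all widths $m$ and all parameters. Norms are Euclidean. By the usual rescaling (Neyshabur et al., 2015), the penalty can be replaced by $\beta$ times the *cost* $\sum_j|\alpha_j|\|w_j\|$.

An affine function $\ell$ is *unit* if $\|\nabla\ell\|=1$. Let $\Omega\subseteq\mathbb R^d$ be convex with nonempty interior. A *target* with $k$ neurons is a function
$$f=c+\sum_{j=1}^k\alpha_j(\ell_j)_+,$$
where $\alpha_j\neq0$, the $\ell_j$ are unit, and the hyperplanes $H_j=\{\ell_j=0\}$ are distinct and meet the interior of $\Omega$. We write $u_j=\nabla\ell_j$ and $s_j=\operatorname{sign}\alpha_j$.

A dataset with inputs in $\Omega$ *teaches* $f$ if (1) has a minimizer and every minimizer agrees with $f$ on $\Omega$. We denote by $T_k(\Omega)$ the least $n$ such that every target with $k$ neurons is taught by at most $n$ examples.

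## 2 Dual Certificates for Two-layer Networks

Our main tool is the dual constraint set of the training problem. For inputs $X=\{x_1,\dots,x_n\}$ and $v\in\mathbb R^n$, let $\Lambda(g)=\sum_iv_ig(x_i)$. We call $\Lambda$ *feasible* if
$$|\Lambda(\ell_+)|\le\|\nabla\ell\|\qquad\text{for every affine }\ell.\tag{2}$$
In particular, $\Lambda(1)=0$. This is the semi-infinite dual constraint of Pilanci & Ergen (2020), written for unpenalized biases.

Part (a) below is their duality between the neural gauge and its polar set. Part (b) is the standard certificate argument for exact recovery (Duval & Peyré, 2015; for ReLU networks see Akiyama & Suzuki, 2021, and Del Grande et al., 2026), with labels shifted as in Liu & Zhu (2016).

**Lemma 1.** *Let $f$ be a target and $X\subset\Omega$.*

*(a) If, for some labels, some minimizer of (1) agrees with $f$ on $\Omega$, then there is a feasible $\Lambda$ on $X$ with $\Lambda((\ell_j)_+)=s_j$ for all $j$. This holds for any real-valued loss of the predictions on $X$.*

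*(b) Conversely, let $\Lambda$ be such a functional. Suppose that $|\Lambda(\ell_+)|<1$ for every unit $\ell\notin\{\pm\ell_1,\dots,\pm\ell_k\}$, and that no nonzero function in*
$$V_f=\operatorname{span}\{1,\ \ell_j,\ (\ell_j)_+:j\le k\}$$
*vanishes on $X$. Then the labels $y_i=f(x_i)+\beta v_i$ teach $f$.*

*Proof.* (a) Let $\|\phi\|_X$ be the infimum of the costs of networks equal to $\phi$ on $X$. This is a seminorm on $\mathbb R^X$. It is finite, since we can interpolate by a linear spline along a generic direction.

A network equal to $f$ on $\Omega$ must produce a gradient jump of size $|\alpha_j|$ across each $H_j$, so it costs at least $\sum_j|\alpha_j|$. A minimizer has the least cost among networks with the same predictions. Hence $\|f\|_X=\sum_j|\alpha_j|$. The Hahn–Banach theorem gives $\Lambda$ with $|\Lambda|\le\|\cdot\|_X$ and $\Lambda(f)=\sum_j|\alpha_j|$. It is feasible, and the equality forces $\Lambda((\ell_j)_+)=s_j$.

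(b) With these labels, the objective equals a constant plus
$$\frac12\sum_i\big(g(x_i)-f(x_i)\big)^2+\beta\big(\operatorname{cost}(g)-\Lambda(g)\big).$$
Both terms are nonnegative and vanish at $f$. Thus every minimizer equals $f$ on $X$ and uses only neurons for which (2) is tight. It therefore lies in $V_f$ and equals $f$. ∎

### 2.1 A geometric insight: certificates as transport plans

The coefficients of a feasible $\Lambda$ can be arbitrarily large when inputs are close together. However, the cost of transporting its positive part to its negative part is bounded in terms of $n$ alone.

**Lemma 2.** *If $\Lambda$ is feasible on $n$ distinct points, they can be ordered so that*
$$\Lambda(\phi)=\sum_{i<n}\mu_i\big(\phi(x_{i+1})-\phi(x_i)\big),\qquad\sum_{i<n}|\mu_i|\,\|x_{i+1}-x_i\|\le n^3.$$
*In particular, $|\Lambda(\phi)|\le n^3\operatorname{Lip}_X(\phi)$, where $\operatorname{Lip}_X$ is the Lipschitz constant on $X$.*

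*Proof.* Take one unit direction $\theta$ for each pair of points. Following Bang (1951), choose signs that maximize the norm of $w=\sum_\theta\pm\theta$. Flipping one sign shows that $|w^T\theta|\ge1$ for every $\theta$. Also $\|w\|\le n^2/2$.

Order the points by increasing $w^Tx$ and put $\mu_i=\sum_{i'>i}v_{i'}$. The identity follows from $\Lambda(1)=0$. Applying (2) to both terms of $(w^Tx-w^Tx_i)_+-(w^Tx-w^Tx_{i+1})_+$ gives
$$|\mu_i|\,\|x_{i+1}-x_i\|\le|\mu_i|\,w^T(x_{i+1}-x_i)\le2\|w\|\le n^2.\qquad∎$$

## 3 Distillation in a Bounded Domain

**Theorem 1.** *Let $k,d\ge2$. Every convex $\Omega\subseteq\mathbb R^d$ with nonempty interior satisfies*
$$T_k(\Omega)\le3k\min(2k,\,d+1).\tag{3}$$
*If $\Omega$ is the unit ball, or if $\Omega=[0,1]^d$ and $k\le2^{d-1}/d$, then*
$$T_k(\Omega)\ge c_0\,\frac{k\min(k,d)}{\log^2k}\tag{4}$$
*for an absolute constant $c_0>0$. If $\Omega$ is the unit ball and $k\ge6d^2$, then*
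$$T_k(\Omega)\ge\frac{k(d-5)}8.\tag{5}$$

**Remark 3.1.** The lower bounds use the training problem only through Lemma 1(a). They hold for every loss, for hard or soft labels, for weighted examples and for every $\beta>0$. They also hold if we only ask that one of the minimizers agree with $f$.

**Remark 3.2.** A target has about $kd$ parameters and an example holds $d+1$ numbers, so parameter counting suggests about $k$ examples. By (5), a distilled dataset in the ball may have to hold order $kd^2$ numbers, which is order $d$ times as many as the network itself.

**Remark 3.3.** The hard targets are themselves trained networks, by (3). For $d\ge6$ and $k\ge6d^2$, we therefore obtain a dataset of size $\Theta(kd)$ in the ball that cannot be distilled within the ball by more than a constant factor. The next section shows that it can be distilled by a factor of order $d$ if the inputs may leave the ball.

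We prove (4) and (5) in Section 5, and (3) in Appendix A.1.

## 4 Unconstrained Inputs

**Theorem 2.** *For all $k,d\ge1$, we have $2k+1\le T_k(\mathbb R^d)\le2k+2$.*

The construction measures directional derivatives along one line that crosses every hyperplane. Such lines are also used in model extraction (Milli et al., 2019). Here the measurements must satisfy the dual constraint.

Choose a line $z(\tau)=z_0+\tau e$, with $\|e\|=1$, that crosses the hyperplanes transversally at distinct times. Number the neurons so that these times are $\tau_1<\dots<\tau_k$. Replacing $\ell_j$ by $-\ell_j$ changes $(\ell_j)_+$ by an affine function. All our functionals will annihilate affine functions, so in checking Lemma 1(b) we may assume $u_j^Te\ge\gamma>0$ for all $j$.

Put $\omega_j=s_ju_j$ and $\omega_0=\omega_{k+1}=0$. For $\eta>0$ and $\sigma_0<\dots<\sigma_k$, define
$$x_j^+=z(\sigma_j)+\eta\omega_j,\qquad x_j^-=z(\sigma_j)+\eta\omega_{j+1},\qquad\Lambda^\circ(g)=\frac1\eta\sum_{j=0}^k\big(g(x_j^+)-g(x_j^-)\big).\tag{6}$$

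**Lemma 3.** *Every affine $\ell$ with gradient $w$ satisfies $|\Lambda^\circ(\ell_+)|\le M:=\max_j|u_j^Tw|$.*

*Proof.* The numbers $a_j=\ell(z(\sigma_j))$ are monotone in $j$. Regrouping the sum gives
$$\Lambda^\circ(\ell_+)=\frac1\eta\sum_{j=1}^k\int_{a_{j-1}}^{a_j}\Big(1[a+\eta\omega_j^Tw>0]-1[a>0]\Big)\,da.$$
The intervals have disjoint interiors and the same orientation. The integrand can equal $1$ only on $[-\eta M,0]$ and $-1$ only on $[0,\eta M]$. ∎

Appendix A.2 perturbs these $2k+2$ points so that the minimizer becomes unique. Appendix A.3 gives the lower bound.

## 5 Proof of the Main Result (Theorem 1)

We use targets whose neurons are nearly parallel and are active on small disjoint caps of $\Omega$. If a cap contains few inputs, then a single cluster of them carries a large share of the certificate. We pass a thin slab through one such cluster in each of many caps, as in the memorization construction of Baum (1988), and obtain a violation of (2). The difficulties are that the inputs may be arranged at many scales, and that other inputs may lie in the slab.

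### 5.1 The hard targets

Let $u$ be the last coordinate vector and $r=\min(k,d)$. We choose distinct points $t_1,\dots,t_k\in u^\perp$ and let $f_\delta=\sum_j(\ell_j)_+$ for small $\delta>0$, as follows.

*The ball.* Choose the $t_j$ so that any $d$ or fewer are affinely independent. Put
$$u_j=\delta t_j+\sqrt{1-\delta^2\|t_j\|^2}\,u,\qquad\ell_j(x)=u_j^Tx-1+\delta^4.$$
A point of the ball with $\ell_j>0$ is within $\sqrt2\,\delta^2$ of $u_j$. We change coordinates by $x\mapsto(x-u)/\delta$, divide each $\ell_j$ by $\delta$, and multiply the coefficients of any certificate by $\delta$. This keeps the $\ell_j$ unit and preserves both (2) and the values $\Lambda((\ell_j)_+)$.

*The cube.* A Hamming ball of radius one in $\{0,1\}^{d-1}$ consists of $d$ affinely independent points. A greedy packing gives at least $2^{d-1}/d^2$ disjoint such balls. List their points ball by ball, and let $t_1,\dots,t_k$ be the first $k$. Let $\ell_j$ be the unit positive multiple of the affine function that equals
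$$x_d-1+\delta\Big(\delta-\sum_{i<d}|x_i-t_{j,i}|\Big)$$
on the cube, where subscripts $i$ and $d$ denote coordinates. We change coordinates by $x\mapsto x-u$.

In both cases the $t_j$ contain $\lfloor k/r\rfloor$ disjoint *blocks* of $r$ affinely independent points. In the new coordinates, as $\delta\to0$,
$$\ell_j\to(x\mapsto u^Tx),\qquad\sup\{\|x-t_j\|:x\in\Omega,\ \ell_j(x)>0\}\to0.\tag{7}$$

Suppose that every $f_\delta$ can be taught with at most $n$ examples. Lemma 1(a) gives a set $X$ of at most $n$ points and a feasible $\Lambda$, both depending on $\delta$, such that
$$\Lambda((\ell_j)_+)=1\qquad\text{for all }j.\tag{8}$$

We let $\delta\to0$ along a sequence. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit, and inequalities are asserted for sufficiently small $\delta$. We label the points of $X$ in the order given by Lemma 2. After passing to a subsequence, we may assume the following.

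- The size of $X$ and all the signs of the $\ell_j(x)$ are constant.
- Each vector $(x,1)/\|(x,1)\|$ has a limit $\hat x$.
- For $x\ne x'$, the direction $(x-x')/\|x-x'\|$ has a limit $\theta(x,x')$.
- When $\ell_j(x)>0$, each ratio $\|x-x'\|/\ell_j(x)$ has a limit in $[0,\infty]$.

Let $X_j$ be the set of points of $X$ that converge to $t_j$. These sets are disjoint, and $X_j$ contains every input with $\ell_j>0$.

### 5.2 Two neurons imitate many clusters

Among the inputs with $\ell_j>0$, write $x\sim x'$ if
$$\|x-x'\|=O\big(\min(\ell_j(x),\ell_j(x'))\big).$$
Since $\ell_j$ is 1-Lipschitz, related points have comparable values of $\ell_j$. Hence $\sim$ is an equivalence relation. We call its classes the *clusters* of $j$.

Given a set $S$ of indices and one cluster $C_j$ for each $j\in S$, put $\phi_j=\ell_j1_{C_j}$. We call $\sum_{j\in S}\phi_j$ a *layer*. It is a function on $X$. If $|X_j|\le q$ for all $j\in J$, then $\sum_{j\in J}(\ell_j)_+$ is a sum of at most $q$ layers on $X$. By (8),
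$$|J|=\text{the sum of }\Lambda\text{ over at most }q\text{ layers with indices in }J.\tag{9}$$
It therefore suffices to bound $\Lambda$ on one layer.

Fix a layer. Choose anchors $a_j\in C_j$, and let $h_j=\ell_j(a_j)$, which tends to zero by (7). Put
$$B_j=\{x\in X:\|x-a_j\|=O(h_j)\},$$
so that $C_j\subseteq B_j\subseteq X_j$. There is a constant $R\ge1$, independent of $\delta$, such that
$$\|x-a_j\|\le Rh_j\ \text{ on }B_j,\qquad\ell_j\ge h_j/R\ \text{ on }C_j.$$
The definition of a cluster also gives $(\ell_j)_+=o(h_j)$ on $B_j\setminus C_j$.

**Lemma 4.** *Fix $0<\rho\le1/(6R)$. Let $P,Q$ be affine functions, depending on $\delta$, whose gradients converge to the same vector $w$ with $\|w-u\|\le\rho^2$. Suppose that for $j\in S$,*
$$P(a_j)/h_j\in[1-2\rho,\,1-\rho],\qquad Q(a_j)/h_j\in[-3R,\,-2R].\tag{10}$$
*Suppose also that for every $x\in X\setminus\bigcup_{j\in S}B_j$ there is $j\in S$ with $w^T\theta(x,a_j)\ne0$. Then*
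$$\limsup_{\delta\to0}\Big|\Lambda(P_+-Q_+)-\sum_{j\in S}\Lambda(\phi_j)\Big|\le12R\rho\,n^3.$$

*Proof.* Let $E=P_+-Q_+-\sum_{j\in S}\phi_j$. By Lemma 2 it suffices to show $\operatorname{Lip}_X(E)\le12R\rho$.

We have $\|\nabla P-\nabla\ell_j\|\le2\rho^2$ and $\|\nabla P\|,\|\nabla Q\|<2$. Thus on $B_j$,
$$Q<0,\qquad-3\rho h_j\le P-\ell_j\le-\rho h_j/2.$$
Consequently $P\ge h_j/(2R)$ on $C_j$, and $P<0$ on $B_j\setminus C_j$.

If $x$ lies in no $B_j$, take $j$ from the hypothesis. Since $h_j=o(\|x-a_j\|)$, both $P(x)$ and $Q(x)$ equal $(w^T\theta(x,a_j)+o(1))\|x-a_j\|$. They have the same nonzero sign, and $P(x)-Q(x)=o(|P(x)|)$.

Hence $X$ is partitioned into the following sets:

- $Z=\{P<0\}$, where $E=0$;
- the clusters $C_j$, where $E=P-\ell_j$;
- the remaining set $U$, which meets no $B_j$ and where $E=P-Q$.

Outside $Z$ we have $|E|\le6R\rho P$. We now bound the difference quotient of $E$ at two points $x,x'$.

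Within $Z$, $U$ or one $C_j$, it is at most $0$, $o(1)$ or $2\rho^2$, respectively. If $x\notin Z$ and $x'\in Z$, then $\|x-x'\|\ge P(x)/2$, so it is at most $12R\rho$.

In the remaining case $x\in C_j$, and $x'$ lies in $U$ or in another cluster. Put $D=\|x-x'\|$. Since $x'\notin B_j$, we have $h_j=o(D)$, and so $E(x)=o(D)$. If $x'$ is in another cluster, then $E(x')=o(D)$ by symmetry. If $x'\in U$, then
$$|E(x')|\le|(P-Q)(a_j)|+\|\nabla(P-Q)\|\,\|x'-a_j\|=o(D).\qquad∎$$

### 5.3 Avoiding the other inputs: proof of (5)

Let $\Omega$ be the ball. We may assume $d\ge6$. Put $q=\lfloor(d-2)/4\rfloor$, so that $k\ge96q^2$, and suppose for a contradiction that $n\le kq/2$. Call $j$ *light* if $|X_j|\le q$. At least $k/2$ indices are light.

Any $4q+2$ of the vectors $(t_j,1)$ are linearly independent. A vector in $\mathbb R^{d+1}$ therefore has at most one expression as a combination of $2q+1$ or fewer of them. When it has one, we call the indices with nonzero coefficients its *support*. We declare the following sets *forbidden*, whenever the supports in question exist:

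1. the support of $\hat x$, for $x\in X$, if it has at least two elements;
2. the union of $\{j\}$ and the support of $(\theta(x,x'),0)$, for light $j$ and distinct $x,x'\in X_j$.

There are at most $kq/2$ sets of the first kind and $kq^2$ of the second.

A set of the second kind has at least two elements, since the coefficients sum to zero. If it equals $\{i,j\}$, then $\theta(x,x')$ is parallel to $t_i-t_j$. For fixed $j$, the directions between points of $X_j$ span at most $q-1$ dimensions, and so do their limits. Any $q$ of the vectors $t_i-t_j$ are independent. Thus at most $kq$ sets of the second kind have size two.

Keep each light index independently with probability $p=1/(8q)$, and then delete one index from each forbidden set that survives. The expected number of remaining indices is at least
$$\frac{kp}2-\frac32kqp^2-kq^2p^3=\frac{19k}{512q}\ge2q+1.$$
So there is a set $J$ of $2q+1$ light indices that contains no forbidden set.

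Consider a layer with nonempty index set $S\subseteq J$, and let $W=\operatorname{span}\{t_i-t_j:i,j\in S\}$. We claim that every $x\notin\bigcup_{j\in S}B_j$ has $\theta(x,a_j)\notin W$ for some $j\in S$.

If $x\in X_j$ with $j\in S$, this $j$ works, since otherwise $S$ would contain a forbidden set of the second kind. For any other $x$, every $j\in S$ works. Indeed, $\theta(x,a_j)\in W$ would put $\hat x$ in the span of the $(t_i,1)$, $i\in S$, whether $x$ converges or tends to infinity. Its support would have at least two elements, because $x$ converges to none of these $t_i$.

Since $u\perp W$, we can choose $w\perp W$ with $\|w-u\|\le\rho^2$ that is orthogonal to none of these finitely many directions. The anchors converge to affinely independent points on which $w^Tx$ is constant, and $h_j\to0$. Hence there are affine $P,Q$ that satisfy (10) and whose gradients tend to $w$. Lemma 4 and (2) give
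$$\limsup_{\delta\to0}\sum_{j\in S}\Lambda(\phi_j)\le2(1+\rho^2)+12R\rho\,n^3.$$
Letting $\rho\to0$ bounds the left side by $2$. Now (9) yields $2q+1\le2q$, a contradiction. Therefore $n>kq/2\ge k(d-5)/8$. ∎

### 5.4 Averaging over the other inputs: proof of (4)

For smaller $k$, the other inputs need not be avoidable. We show instead that their effect is a sparse polynomial in the set of caps visited. We then use symmetrization and Markov's inequality for polynomials, in the manner of Nisan & Szegedy (1994).

**Lemma 5.** *Let $L=\lceil\log_2(2n^3)\rceil$. Consider a layer with index set $J$ such that the $t_j$, $j\in J$, are affinely independent. Along a subsequence,*
$$\limsup_{\delta\to0}\sum_{j\in J}\Lambda(\phi_j)\le16L^2.$$

*Proof.* Add constant points to the anchors to obtain a family $(a_j)_{j\in I}$, with $I\supseteq J$, whose limits $\bar a_j$ form an affine basis of $\mathbb R^d$. Fix $\rho$ as in Lemma 4 and a small $\nu>0$. Let $(\xi_j)_{j\in I}$ be independent and uniform on $[0,1]$. For $S\subseteq J$, define random affine functions by
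$$P_S(a_j)=(1-\rho-\rho\xi_j)h_j,\qquad Q_S(a_j)=-(2+\xi_j)Rh_j\qquad(j\in S),$$
$$P_S(a_j)=Q_S(a_j)=u^T\bar a_j+\nu\xi_j\qquad(j\in I\setminus S).$$
Recall that $u^T\bar a_j=0$ for $j\in J$. Both gradients therefore converge, uniformly in $\xi$, to the same vector $w$, and $\|w-u\|$ is at most a constant times $\nu$. Put
$$F(S)=\mathbb E\,\Lambda\big((P_S)_+-(Q_S)_+\big).$$
We write $A\approx B$ if $\lim_{\nu\to0}\limsup_{\delta\to0}|A-B|=0$.

*Step 1: $F$ is close to a sparse polynomial.* In the notation of Lemma 2, let
$$\Phi_i(t)=\mu_i\Big[\big(t+u^T(x_{i+1}-x_i)\big)_+-t_+\Big].$$
Then $\sum_i\sup|\Phi_i|\le n^3$. For every affine $P$, the value $\Lambda(P_+)$ differs from $\sum_i\Phi_i(P(x_i))$ by at most $n^3\|\nabla P-u\|$. Thus
$$F(S)\approx\sum_iF_i(S),\qquad F_i(S)=\mathbb E\big[\Phi_i(P_S(x_i))-\Phi_i(Q_S(x_i))\big].$$

Fix $i$. Let $(\lambda_j)_{j\in I}$ be the barycentric coordinates of $x_i$ with respect to $(a_j)_{j\in I}$, and put $\eta=\max_{j\in J}|\lambda_j|h_j$. Then $P_S(x_i)-Q_S(x_i)=O(\eta)$.

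Pass to a subsequence, independent of $\rho$ and $\nu$, on which $\eta$ is always zero or always positive. In the first case $F_i=0$ and we discard $i$. In the second case we may assume that the maximum is attained at a fixed $j^*$, and that every $|\lambda_j|/\eta$ has a limit in $[0,\infty]$. Let
$$T_i=\{j\in I:|\lambda_j|/\eta\to\infty\}.$$
This set contains $j^*$, since $h_{j^*}\to0$.

Suppose that $T_i\not\subseteq S$. Choose $j\in T_i\setminus S$ and condition on all variables except $\xi_j$. Then $P_S(x_i)$ and $Q_S(x_i)$ are uniform on intervals of length $\nu|\lambda_j|$ that differ by a shift $O(\eta)$. Their total variation distance tends to zero, so $F_i(S)\to0$.

Suppose that $T_i\subseteq S$. For $j\in J\setminus S$ we have $|\lambda_j|=O(\eta)$. Hence
$$|P_S(x_i)-P_J(x_i)|\le(C\nu+o(1))\,\eta$$
with $C$ independent of $\nu$, and this difference does not involve $\xi_{j^*}$. Conditionally on the other variables, $P_S(x_i)$ and $P_J(x_i)$ are uniform on intervals of length $\rho\eta$. Their total variation distance is at most $C\nu/\rho+o(1)$. The same argument applies to $Q$, with intervals of length $R\eta$. Therefore $F_i(S)\approx F_i(J)$.

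Put $\kappa_i=F_i(J)$ and discard the indices with $T_i\not\subseteq J$. We have shown that for all $S\subseteq J$,
$$F(S)\approx\sum_i\kappa_i\,1[T_i\subseteq S],\qquad\sum_i|\kappa_i|\le2n^3,\qquad T_i\neq\emptyset.\tag{11}$$

*Step 2: the linear part is small.* Let $\pi(p)=\sum_i\kappa_ip^{|T_i|}$. This is the mean of the sum in (11) when each index belongs to $S$ independently with probability $p$. By (2),
$$|F(S)|\le\mathbb E\big(\|\nabla P_S\|+\|\nabla Q_S\|\big).$$
So $|\pi|\le3$ on $[0,1]$ when $\nu$, and then $\delta$, are small enough.

On $[0,1/2]$, the terms of degree greater than $L$ contribute at most $2n^32^{-L}\le1$. The remaining polynomial is bounded by $4$ there. Markov's inequality states that a polynomial of degree at most $L$ bounded by $M$ on an interval of length $b$ has derivative bounded by $2L^2M/b$ on it. Thus $|\pi'(0)|\le16L^2$. By (11),
$$\pi'(0)\approx\sum_{j\in J}F(\{j\}).$$

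*Step 3: identifying the linear part.* For $S=\{j\}$, the limit $w$ has a density on $\mathbb R^d$. For small $\nu$, the hypotheses of Lemma 4 hold almost surely. The values $\Lambda((P_S)_+-(Q_S)_+)$ are uniformly bounded, so Lemma 4 shows that $\Lambda(\phi_j)$ is bounded too. The reverse Fatou lemma now gives
$$\limsup_{\delta\to0}|F(\{j\})-\Lambda(\phi_j)|\le12R\rho\,n^3.$$
Letting $\nu\to0$ and then $\rho\to0$ completes the proof. ∎

We now prove (4). One of the $\lfloor k/r\rfloor$ blocks satisfies $\sum_j|X_j|\le2nr/k$, where the sum is over that block. At least $r/2$ of its indices have $|X_j|\le4n/k$. Apply (9) to these indices and Lemma 5 to each layer, taking successive subsequences. We obtain
$$\frac r2\le\frac{4n}k\cdot16L^2,\qquad\text{that is,}\qquad n\ge\frac{kr}{128L^2}.$$
If $n\le k^2$, then $L\le8\log_2k$ and (4) follows. If $n>k^2$, then (4) is immediate. ∎

## 6 Concluding Remarks

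We showed that the size of an exactly distilled dataset depends on where its inputs may lie. About two examples per neuron are necessary and sufficient in $\mathbb R^d$. In the ball the number per neuron is of order $\min(k,d)$ up to logarithms, and of order $d$ for wide targets.

Our lower bounds concern exact reproduction by a global minimizer of unrestricted width. The hard targets graze the boundary of the domain, and the limiting argument does not say how small $\delta$ must be. It would be interesting to obtain bounds for approximate reproduction, and for targets whose hyperplanes cut deeply into the domain. We also leave open whether the factor $\log^2k$ in (4) is needed when $k<6d^2$, and which of the two values in Theorem 2 is attained.

## A Appendix

### A.1 The upper bound in Theorem 1

Choose a point in each $H_j\cap\operatorname{int}\Omega$. Let $\mathcal A$ be the smallest affine subspace that contains these points and is parallel to every $u_j$. Its dimension $D$ is at most $\min(d,2k-1)$. The sets $H_j\cap\mathcal A$ are distinct hyperplanes of $\mathcal A$.

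All our inputs will lie in $\mathcal A$. Restricting $\ell$ to $\mathcal A$ strictly shortens its gradient unless that gradient is parallel to $\mathcal A$. It therefore suffices to check the conditions on $\Lambda$ in Lemma 1(b) within $\mathcal A$, which we identify with $\mathbb R^D$.

For each $j$, choose $z_{j0},\dots,z_{jD}\in H_j\cap\mathcal A\cap\operatorname{int}\Omega$ generically. Then any $D+1$ of these points that do not all have the same index $j$ are affinely independent.

To see this, it suffices to show that the corresponding determinant is not identically zero. Lift the hyperplanes to linear hyperplanes in $\mathbb R^{D+1}$, placing two different ones last. Choose independent vectors in the first $D-1$. Modulo their span, the last two hyperplanes are nonzero subspaces that together span a plane. They therefore supply two further independent vectors. By multilinearity, the determinant is also nonzero at some vectors of the form $(z,1)$.

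Choose $\eta>0$ so small that all the points $z_{ji}\pm\eta u_j$ lie in $\Omega$, and that no slab of width $2\eta$ contains $D+1$ affinely independent points $z_{ji}$. Define
$$\Lambda(g)=\sum_{j=1}^k\frac{s_j}{(D+1)\eta}\sum_{i=0}^D\big[g(z_{ji}+\eta u_j)-2g(z_{ji})+g(z_{ji}-\eta u_j)\big].$$
For unit $\ell$ with gradient $w$, this gives
$$\Lambda(\ell_+)=\frac1{D+1}\sum_{j,i}s_j\Big(|w^Tu_j|-\frac{|\ell(z_{ji})|}\eta\Big)_+.$$
Only points in the slab $|\ell|<\eta$ contribute. If there are at most $D$ of them, then $|\Lambda(\ell_+)|<1$. Otherwise they are exactly the $D+1$ points with one index $j$. In that case $|\Lambda(\ell_+)|\le1$, with equality only for $\ell=\pm\ell_j$, where the value is $s_j$.

Suppose that $g\in V_f$ vanishes on the inputs. The point $z_{j0}$ is at distance at least $\eta$ from the other hyperplanes. The second difference there shows that the coefficient of $(\ell_j)_+$ in $g$ is zero. Thus $g$ is affine. Its gradient lies in the span of the $u_j$ and is orthogonal to each of them, so $g=0$. Lemma 1(b) applies, with at most $3k(D+1)$ inputs. ∎

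### A.2 The upper bound in Theorem 2

We use the notation of Section 4, and put $s_0=1$, $s_{k+1}=0$ and $\tau_0=\sigma_0=\tau_1-1$. In (6), let $(p_j,r_j)=(x_j^-,x_j^+)$ if $s_j=1$, and $(p_j,r_j)=(x_j^+,x_j^-)$ if $s_j=-1$. For $j\ge1$, choose $\sigma_j=\tau_j+O(\eta)$ so that $\ell_j(p_j)=0$. Here $O(\cdot)$ refers to $\eta\to0$.

Let $\eta_0=0$ and $\eta_j=\eta$ for $j\ge1$. For $0\le j\le k$, define
$$\lambda_j=\frac1\eta+\eta s_js_{j+1},\qquad\tilde r_j=\frac1{\lambda_j}\Big(\frac{r_j}\eta+\eta s_js_{j+1}p_{j+1}\Big),$$
$$\Lambda_j(g)=s_j\Big[\lambda_jg(\tilde r_j)-\Big(\frac1\eta+\eta_j\Big)g(p_j)\Big],\qquad\Lambda=\sum_{j=0}^k\Lambda_j.$$
The inputs are the $k+1$ pairs $(p_j,\tilde r_j)$. Note that $\tilde r_j=r_j+O(\eta^2)$. We verify the hypotheses of Lemma 1(b) for small $\eta$.

For affine $\ell$ with gradient $w$, put $G_0=G_{k+1}=0$ and
$$G_j=s_j\big(u_j^Tw-\eta\,\ell(p_j)\big),\qquad1\le j\le k.$$
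Then $\Lambda_j(\ell)=G_j-G_{j+1}$. Hence $\Lambda$ annihilates affine functions, and $\Lambda(\ell_+)=\Lambda((-\ell)_+)$.

**Feasibility.** Let $\ell$ be unit. If it has no zero in the convex hull of the inputs, then $\Lambda(\ell_+)=0$. Otherwise $|\ell|\le C$ on the inputs, where $C$ is independent of $\ell$ and $\eta$, and
$$|\Lambda(\ell_+)-\Lambda^\circ(\ell_+)|\le2kC\eta.$$
If $|w^Te|\le\gamma/2$, then $w$ is at distance at least $\gamma/2$ from every $\pm u_j$. Lemma 3 gives $|\Lambda(\ell_+)|\le1-\gamma^2/8+2kC\eta<1$.

By symmetry, we may now assume $w^Te>\gamma/2$. For small $\eta$, uniformly in $\ell$, both values of $\ell$ on each pair are smaller than both values on the next pair. Let $j$ be the last pair on which $\ell$ takes a nonpositive value. Put
$$A=\lambda_j\ell(\tilde r_j),\qquad B=\ell(p_j)/\eta+\eta_j\,\ell(p_j)_+.$$
Then $\Lambda(\ell_+)=G_{j+1}+s_j(A_+-B_+)$. Moreover $s_j(A-B)=G_j'-G_{j+1}$, where
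$$G_0'=0,\qquad G_j'=s_j\big(u_j^Tw-\eta\,\ell(p_j)_+\big)\quad(j\ge1).$$
Since $A_+-B_+=\vartheta(A-B)$ for some $\vartheta\in[0,1]$, we obtain
$$\Lambda(\ell_+)=\vartheta G_j'+(1-\vartheta)G_{j+1}.$$

For every $i$ we have $\|u_i+w\|\ge\gamma$, so $u_i^Tw\ge-1+\gamma^2/2$. Take $C\eta<\gamma^2/2$. Then $|G_{j+1}|<1$, because either $j=k$ or $\ell(p_{j+1})>0$. Also $|G_j'|\le1$, with equality only if $j\ge1$, $w=u_j$ and $\ell(p_j)\le0$. This proves (2).

**Tight constraints.** Equality $|\Lambda(\ell_+)|=1$ requires $\vartheta=1$ and $|G_j'|=1$. If $\ell(p_j)<0$, then $B<0$, and $A_+=A-B$ forces $A=B$. This would give $G_j'=G_{j+1}$, which is impossible. Hence $\ell(p_j)=0$ and $\ell=\ell_j$.

Conversely, for $\ell=\ell_j$ the relevant pair is pair $j$, and we have $B=0$ and $A=1-s_jG_{j+1}>0$. Thus $\Lambda((\ell_j)_+)=G_j'=s_j$.

**Injectivity.** The previous computation shows that $\ell_i$ is negative on the pairs $j<i$ and nonnegative on the pairs $j\ge i$. Write $g\in V_f$ as $g=A_0+\sum_id_i(\ell_i)_+$, where $A_0$ is affine with gradient in the span of the $u_i$. On pair $j$, the function $g$ equals $A_j=A_0+\sum_{i\le j}d_i\ell_i$. So $g$ vanishes on the inputs exactly when
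$$A_j(p_j)=0,\qquad\nabla A_j^T(\tilde r_j-p_j)/\eta=0\qquad(0\le j\le k).$$
As $\eta\to0$, this linear system in $(A_0,d_1,\dots,d_k)$ converges, up to signs, to
$$A_j(z(\tau_j))=0,\qquad\nabla A_j^T(\omega_j-\omega_{j+1})=0\qquad(0\le j\le k).$$
Full column rank is an open condition, so it suffices to show that the limiting system has only the zero solution.

Since $A_j$ and $A_{j-1}$ agree at $z(\tau_j)$, each of $A_0,\dots,A_{k-1}$ vanishes at two points of the line, and hence on all of it. Thus $d_1=\dots=d_{k-1}=0$. The gradient equations for $j<k$, together with $\omega_0=0$, show that $\nabla A_0$ is orthogonal to every $u_i$. So $A_0=0$. The gradient equation for $j=k$ then gives $d_k=0$. Lemma 1(b) applies. ∎

### A.3 The lower bound in Theorem 2

We use the non-uniqueness of convex interpolants in one variable (Savarese et al., 2019; Debarre et al., 2022). Let $f(x)=F(t)$, where $t$ is the first coordinate of $x$ and $F(t)=\sum_{j=1}^k(t-j)_+$.

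Every network that computes $f$ costs at least $k$. If a dataset teaches $f$, then any network of cost at most $k$ that agrees with $f$ on the inputs is also a minimizer, and must equal $f$. Note that a convex piecewise linear function of $t$ whose extreme slopes are $0$ and $k$ is computed by a network of cost $k$.

The knots $1,\dots,k$ and the $k+1$ open intervals they determine partition $\mathbb R$ into $2k+1$ sets. Suppose that one of these sets contains the first coordinate of no input. We modify $F$ as follows.

- For a knot, replace $F$ near that knot by a sufficiently short chord.
- For $(j,j+1)$, replace $F$ on that interval by the maximum of its two neighboring affine pieces.
- For $(-\infty,1)$, replace $F$ on that interval by $\max(t-1,-1)$.
- For $(k,\infty)$, delete the last neuron.

In each case we obtain a different function, of cost at most $k$, that agrees with $f$ on the inputs. Hence at least $2k+1$ examples are needed. ∎
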